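\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dev}{\operatorname{dev}}

\title{Learning to Control under Drift within and across Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
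\maketitle

\begin{abstract}
We study episodic linear quadratic control when the unknown dynamics change in two directions: along the $H$ steps of an episode, with variation budget $\cB_H$, and along the $K$ episodes, with budget $\cB_K$. We determine the minimax dynamic regret, up to logarithmic factors, for all values of these four parameters. With $T=KH$, it contains an interaction term $T^{2/3}(\cB_H\cB_K)^{1/3}$. For $K=H$ and unit budgets the rate is $T^{2/3}$, whereas the best bound based on a single budget gives $T^{4/5}$. The upper bound follows from a stronger guarantee. One controller, given no information about the drift, competes with every partition of the episode--step grid into rectangles. It pays $\widetilde O(\sqrt{|S|})$ for each rectangle $S$, plus the squared approximation error. For every partition the sum of square roots is unavoidable, even if the partition is known. The controller needs polylogarithmic time per step and no lower bound on the noise covariance. It decides where to explore by auditing its own forecasts at random, heavy-tailed rates.
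\end{abstract}

\section{Introduction}

A controller that repeats a task meets two kinds of change. The dynamics vary during one run, as when a load is lifted or fuel is burnt. This profile also drifts from run to run, as the plant wears. The episodic linear time-varying (LTV) model of Han et al.~\cite{han} contains both, since its unknown matrices $\Theta_{k,h}$ are indexed by an episode $k\le K$ and a step $h\le H$. We study the dynamic regret in this model, that is, the excess cost over $T=KH$ steps relative to the optimal controller that knows all the matrices.

For an unknown time-invariant system, the optimal regret is of order $\sqrt T$~\cite{abbasi,simchowitz}. For LTV systems whose matrices are observed or previewed, guarantees are given in~\cite{gradu,lin}. For unknown LTV systems with convex costs and adversarial noise, the regret has been bounded through the variance of the dynamics~\cite{minasyan} and through the number of changes~\cite{muthirayan}.

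For quadratic costs, let $\cB$ be the total variation of the matrices in time order. Han et al.\ state a bound $\widetilde O(T^{2/3}\cB^{1/3})$ for optimism with tuned restarts. The best rate we know of is due to Luo, Gupta and Kolar~\cite{luo}. On one trajectory with non-degenerate noise they obtain $\widetilde O(T^{3/5}\cB^{2/5})$ without knowing $\cB$, and they prove it optimal. They also obtain $\widetilde O(\sqrt{NT})$ for $N$ constant pieces. Recently, Iten et al.~\cite{iten} analyzed restarts and sliding windows for nonlinear dynamics that drift across episodes.

Each of these results measures change along one axis. If the same profile is repeated in every episode, then $\cB$ grows linearly in $K$, although later episodes bring nothing new. If variation is measured only across episodes, then the similarity of neighboring steps goes unused. This suggests the following question.

\textit{What is the optimal regret when the dynamics vary slowly in both directions, and can it be attained without knowing how they vary?}

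We answer both parts. Let $\cB_H$ and $\cB_K$ bound the variation within and across episodes. Unless one direction is too rough or too short to be useful, the minimax regret is, up to logarithms,
\begin{equation}\label{eq:intro}
\sqrt T+T^{3/5}(\cB_H+\cB_K)^{2/5}+T^{2/3}(\cB_H\cB_K)^{1/3}.
\end{equation}
Theorem~\ref{thm:budgets} covers all regimes, and Table~\ref{tab} compares the rates. We derive the upper bound from a guarantee that involves no budgets. Suppose the dynamics are constant on each rectangle of some partition of the $K\times H$ grid. Our controller then has regret $\widetilde O(\sum_S\sqrt{|S|})$, as if it had been told the partition and had run an optimal time-invariant learner on each piece.

The main difficulty is to decide where to explore. When every observation is free, functions of bounded variation can be forecast at the optimal rate on a line~\cite{baby} and on a grid~\cite{chatterjee}, and we use the rectangle experts of~\cite{chatterjee}. In control, informative observations are costly. On a time axis this is handled by random replays and restarts~\cite{auer,chen,wei,luo}, which for bandits also give sums of square roots of interval lengths~\cite{suk}. On the grid, visits to different pieces are interleaved, so a restart discards information that is still needed. We keep the idea of random extra exploration, but use it to audit rectangles, at rates drawn as in precision sampling~\cite{andoni}. A failed audit raises the exploration rate only nearby. This local rule and its analysis are the main new ingredients.

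\textbf{Paper Structure.} Section~\ref{sec:setting} sets up the problem and Section~\ref{sec:alg} describes the controller. Section~\ref{sec:main} states the results, which Section~\ref{sec:analysis} proves. The supporting lemmas are proved in the Appendix.

\begin{table}[t]
\centering\small
\caption{Regret for unknown LTV systems with quadratic costs, up to logarithms. The last column evaluates each bound at $K=H$ and $\cB_H=\cB_K=1$, where $\cB$ can be of order $\sqrt T$.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
\textbf{Ref.}&\textbf{Drift}&\textbf{Drift known}&\textbf{Degenerate noise}&\textbf{Bound}&\textbf{Example}\\\hline
\cite{han}&$\cB$&Yes&Allowed&$T^{2/3}\cB^{1/3}$&$T^{5/6}$\\
\cite{luo}&$\cB$&No&Excluded&$T^{3/5}\cB^{2/5}$&$T^{4/5}$\\
\cite{luo}&$N$ intervals&No&Excluded&$\sqrt{NT}$&\\\hline
Here&$\cB_H,\cB_K$&No&Allowed&\eqref{eq:intro}&$T^{2/3}$\\
Here&rectangles $S$&No&Allowed&$\sum_S\sqrt{|S|}$&\\\hline
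\end{tabular}
\end{table}

\section{Problem Setting}\label{sec:setting}

\paragraph{Notation}
A \emph{cell} is a pair $t=(k,h)$ in $\Omega=[K]\times[H]$, and $t+j=(k,h+j)$. Rows are episodes and columns are steps. Time order is lexicographic, and $T=KH\ge2$. A \emph{rectangle} is a product of two integer intervals, and all partitions are into rectangles. For a scalar or matrix function $f$ with mean $\bar f_S$ on $S$, and a partition $\cP$, put
\[
\dev_S(f)=\sum_{t\in S}\|f_t-\bar f_S\|_F^2,\qquad
\cC(f,\cP)=\sum_{S\in\cP}\Big(\sqrt{|S|}+\dev_S(f)\Big).
\]
Refining a partition does not increase $\sum_S\dev_S(f)$. The symbols $\lesssim$ and $\widetilde O$ hide a factor $C(\log T)^{C'}$. Here $C'$ is absolute, and $C$ depends only on the quantities $n,m,Q,R,\kappa,\rho$ below.

\subsection{Problem Formulation}

Each episode starts from a new state $x_{k,1}$. The state $x_t\in\mathbb R^n$ is observed, an input $u_t\in\mathbb R^m$ is chosen, and
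\[
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad c_t=u_t^\top Ru_t+x_{t+1}^\top Qx_{t+1}.
\]
The learner knows $K$, $H$ and $Q,R\succ0$. The matrices $\Theta_t=[A_t,B_t]$ are unknown and fixed in advance. This is the model of~\cite{han}, with $H$ counting transitions. The optimal input is $\cK_tx_t$, where $P_{k,H+1}=Q$ and
\begin{gather}
W_t=R+B_t^\top P_{t+1}B_t,\qquad \cK_t=-W_t^{-1}B_t^\top P_{t+1}A_t,\notag\\
P_t=Q+\cK_t^\top R\cK_t+(A_t+B_t\cK_t)^\top P_{t+1}(A_t+B_t\cK_t).\label{eq:ric}
\end{gather}

\begin{definition}[Dynamic regret]
Let $c_t^*$ be the cost of the optimal controller under the same initial states and noise. The dynamic regret is $\cR=\E\sum_{t\in\Omega}(c_t-c_t^*)$.
\end{definition}

\begin{assumption}\label{as:stable}
There are known $\kappa\ge1$ and $\rho\in(0,1)$ with $\|A_{t+j-1}\cdots A_t\|\le\kappa\rho^j$ for all such products within an episode. Moreover $\|B_t\|\le1$ and $\|x_{k,1}\|\le1$.
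\end{assumption}

\begin{assumption}\label{as:noise}
We have $\|w_t\|\le1$ and $\E[w_t\mid\mathcal F_t]=0$. Here $\mathcal F_t$ is the whole history through the choice of $u_t$, including the learner's random draws.
\end{assumption}

\begin{assumption}[Used only where stated]\label{as:budget}
The variation in the two directions satisfies
\[
\frac1K\sum_{k\le K}\sum_{h<H}\|\Theta_{k,h+1}-\Theta_{k,h}\|_F\le\cB_H,\qquad
\frac1H\sum_{h\le H}\sum_{k<K}\|\Theta_{k+1,h}-\Theta_{k,h}\|_F\le\cB_K.
\]
\end{assumption}

Assumptions~\ref{as:stable} and~\ref{as:noise}, and the bound $\cB_H$, are implied by the assumptions of~\cite{han}. Completing the square with~\eqref{eq:ric} shows that the expected cost of an episode is the expectation of
\[
x_{k,1}^\top(P_{k,1}-Q)x_{k,1}+\sum_t w_t^\top P_{t+1}w_t+\sum_t(u_t-\cK_tx_t)^\top W_t(u_t-\cK_tx_t).
\]
The first two terms are shared with the optimal controller, so
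\begin{equation}\label{eq:identity}
\cR=\E\sum_{t\in\Omega}(u_t-\cK_tx_t)^\top W_t(u_t-\cK_tx_t).
\end{equation}

\section{Algorithms}\label{sec:alg}

The controller forecasts the response of the system over the next $O(\log T)$ steps and plans against this forecast. We first describe the two forecasters that it uses.

\subsection{Online Estimation}

Round $K$ and $H$ up to powers of two, to get a grid $\bar\Omega\supseteq\Omega$ of area $2^J\le4T$. A dyadic interval has the form $\{(i-1)2^r+1,\dots,i2^r\}$. Let $\cD$ be the set of products of dyadic intervals in $\bar\Omega$, and let $d=(J+1)^2$. Then $|\cD|\le16T$, and each cell lies in at most $d$ members of $\cD$. Each rectangle is a disjoint union of at most $4d$ members of $\cD$.

\textbf{Rectangle regression.} Distinct cells arrive with features $\phi_t\in\mathbb R^\nu$, $\|\phi_t\|\le1$. A target $y_t\in[-1,1]$ is revealed after each forecast. Every $S\in\cD$ runs the Vovk--Azoury--Warmuth forecaster on its own cells: its forecast $\hat y_t^S$ is $\phi_t^\top(I+\sum_{s\le t}\phi_s\phi_s^\top)^{-1}\sum_{s<t}y_s\phi_s$, clipped to $[-1,1]$. The output $\hat y_t$ is the mean of $\hat y^S_t$ over $S\ni t$, with weights
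\[
\omega_S=\exp\Big(\tfrac18\sum_{s\in S,\,s<t}\big[(y_s-\hat y_s)^2-(y_s-\hat y_s^S)^2\big]\Big).
\]
All these sums run over the cells that have arrived. This construction and its guarantee are known~\cite{freund,chatterjee}.

\begin{lemma}\label{lem:reg}
For every $S\in\cD$ and $\|\theta\|\le1$, at every time,
\[
\sum_{t\in S}\big[(y_t-\hat y_t)^2-(y_t-\theta^\top\phi_t)^2\big]\le1+\nu\ln(1+T)+8\ln|\cD|.
\]
\end{lemma}

\textbf{Audited forecasting.} Now let $g:\Omega\to[-1,1]$ be unknown, and let the cells of a fixed set $\Omega'\subseteq\Omega$ arrive in time order. After issuing a forecast $\hat g_t$, we may request a label $z_t\in\{\pm1\}$ at unit cost. The labels are independent with $\E z_t=g_t$. For a set $I$ of labeled cells, the advantage of a constant $c$ over our forecasts is
\[
D(I,c)=\sum_{t\in I}\big[(z_t-\hat g_t)^2-(z_t-c)^2\big].
\]
Algorithm~\ref{alg:audit} has one level for each area $2^j$, and lower levels request labels more often. A level keeps a region until an audit finds that a constant beats it there. The threshold is $\Lambda=C_1\ln T$, for a large absolute constant $C_1$. All random draws are independent, and each component uses only the labels that it requested itself.

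\begin{algorithm}[t]
\caption{Audited forecasting}\label{alg:audit}
\begin{algorithmic}[1]
\STATE For each level $j=0,\dots,J$, set $p_j=2^{-j/2}$ and start a rectangle regression with $\phi_t\equiv1$.
\STATE For each $j$ and each $S\in\cD$ with $|S|\le2^j$, create an audit with sample $I_{j,S}=\emptyset$ and rate $v_{j,S}=\min\{1,p_j/\zeta_{j,S}\}$, where $\zeta_{j,S}$ is uniform on $(0,1)$. No rectangle is closed yet.
\FOR{$t\in\Omega'$ in time order}
\STATE Assign $t$ to the largest $j$ such that no closed rectangle of area $2^j$ contains $t$.
\STATE Output the forecast $\hat g_t$ of the regression of level $j$.
\STATE With probability $p_j$, request $z_t$ and update this regression. Otherwise it skips $t$.
\STATE For each audit $(j,S)$ with $t\in S$: with probability $v_{j,S}$, request $z_t$ and add $t$ to $I_{j,S}$.
\STATE Each of these audits with $\max_{|c|\le1}D(I_{j,S},c)\ge2\Lambda$ raises an \emph{alarm}.
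\STATE If an alarm was raised, close all members of $\cD$ of area $2^j$ that contain $t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Level $0$ closes only past cells, so every cell is assigned to some level.

\begin{proposition}\label{prop:audit}
For every partition $\cP$ of $\Omega$, Algorithm~\ref{alg:audit} satisfies
\[
\E\Big[\#\{\text{requests}\}+\sum_{t\in\Omega'}(\hat g_t-g_t)^2\Big]\lesssim\cC(g,\cP).
\]
\end{proposition}

\subsection{Policy Execution}

We use a lookahead $\ell=O(\log T)$, constants $\upsilon_u$ and $\upsilon_x$, and $\upsilon_y=\upsilon_x(\kappa+\ell\sqrt m\,\upsilon_u)$. Their values are given in Appendix~\ref{app:control} and do not depend on the drift. For $h>H$, set $A,B,u,w$ to zero.

\textbf{Multi-step model.} Stack $Y_t=(x_{t+1},\dots,x_{t+\ell})$ and $U_t=(u_t,\dots,u_{t+\ell-1})$. Then
\begin{equation}\label{eq:stack}
Y_t=F_tx_t+G_tU_t+\xi_t .
\end{equation}
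The $i$-th block of $F_t$ is $A_{t+i-1}\cdots A_t$. The $(i,j)$ block of $G_t$ is $A_{t+i-1}\cdots A_{t+j}B_{t+j-1}$ for $j\le i$, and zero otherwise. The vector $\xi_t$ is a fixed linear function of $w_t,\dots,w_{t+\ell-1}$. As in subspace predictive control~\cite{favoreel}, we estimate this model directly. Since the noise may be degenerate, we forecast only the vector $F_tx_t$, and not the matrix $F_t$.

Let $\mathbf Q=I_\ell\otimes Q$ and $\mathbf R=I_\ell\otimes R$. Define $\Pi(G,f)$ as the first $m$ coordinates of
\begin{equation}\label{eq:plan}
\arg\min_U\big\{U^\top\mathbf RU+(f+GU)^\top\mathbf Q(f+GU)\big\}=-(\mathbf R+G^\top\mathbf QG)^{-1}G^\top\mathbf Qf.
\end{equation}

\textbf{Forecasts.} For each residue of $h$ modulo $\ell$ we run the following copies on the cells with that residue. Each copy thus receives its feedback before its next cell.
\begin{itemize}
\item Each entry $(i,i')$ of $G_t$ has a copy of Algorithm~\ref{alg:audit}. A requested label is a random sign with mean $(Y_t)_i(U_t)_{i'}/\upsilon_x$, drawn once $Y_t$ is known. The outputs, multiplied by $\upsilon_x$, form $\hat G_t$.
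\item Each coordinate $i$ of $Y_t$ has a rectangle regression with feature $x_t/\upsilon_x$ and target $(Y_t-\hat G_tU_t)_i/\upsilon_y$. The outputs, multiplied by $\upsilon_y$, form $\hat f_t$.
\end{itemize}
Algorithm~\ref{alg:control} produces the labels by short bursts of random inputs, as in~\cite{minasyan}.

\begin{algorithm}[t]
\caption{Audited predictive control}\label{alg:control}
\begin{algorithmic}[1]
\FOR{$t\in\Omega$ in time order}
\STATE Observe $x_t$ and deliver all feedback that has become available.
\STATE Obtain $\hat G_t$ and $\hat f_t$, and compute $\hat u_t=\Pi(\hat G_t,\hat f_t)$.
\STATE Declare an \emph{overflow} if $\|\hat u_t\|>\upsilon_u$ and no earlier probe covers $t$.
\STATE On an overflow or a label request, start a \emph{probe} covering $t,\dots,t+\ell-1$ within the episode.
\STATE If a probe covers $t$, draw $u_t$ uniformly from $\{\pm1\}^m$. Otherwise play $u_t=\hat u_t$.
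\ENDFOR
\end{algorithmic}
\end{algorithm}

Each copy touches $O(d)$ rectangles per step, and an audit needs only three running sums. With lazy initialization, a step takes $\mathrm{poly}(n,m,\ell,\log T)$ arithmetic operations.

\section{Main Results}\label{sec:main}

\begin{theorem}[Dynamic regret against every partition]\label{thm:oracle}
Under Assumptions~\ref{as:stable} and~\ref{as:noise}, Algorithm~\ref{alg:control} satisfies
\[
\cR\lesssim\min_{\cP}\sum_{S\in\cP}\Big(\sqrt{|S|}+\sum_{t\in S}\|\Theta_t-\bar\Theta_S\|_F^2\Big),
\]
where the minimum is over all partitions of $\Omega$ into rectangles.
\end{theorem}

The lower bounds use well-conditioned systems. Call an instance \emph{regular} if $n=m=2$, $Q=R=I$, the noise and initial states are i.i.d.\ with a known centered law in the unit ball, and
\[
\|A_t\|\le\tfrac13,\qquad\|\Theta_t\|_F\le1,\qquad\sigma_{\min}(B_t)\ge\tfrac14\qquad\text{for all }t.
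\]
Below, $c_0>0$ is an absolute constant, and controllers may be randomized.

\begin{theorem}[Lower bound for every partition]\label{thm:lower}
For every partition $\cP$ and every controller, there is a regular instance, constant on each $S\in\cP$, with $\cR\ge c_0\sum_{S\in\cP}\sqrt{|S|}$.
\end{theorem}

\begin{theorem}[Minimax regret with two budgets]\label{thm:budgets}
Let $\psi(L,b)=\sqrt L+L^{3/5}b^{2/5}$ and
\[
\Psi=\min\Big\{\psi(T,\cB_H+\cB_K)+T^{2/3}(\cB_H\cB_K)^{1/3},\ \ K\psi(H,\cB_H),\ \ H\psi(K,\cB_K),\ \ T\Big\}.
\]
The following hold for all $K,H$ and all $\cB_H,\cB_K\ge0$.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as:stable}--\ref{as:budget}, Algorithm~\ref{alg:control} has $\cR\lesssim\Psi$.
\item[(ii)] Every controller has $\cR\ge c_0\Psi$ on some regular instance whose variation is at most $\cB_H$ in every row and at most $\cB_K$ in every column.
\end{enumerate}
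\end{theorem}

\begin{corollary}\label{cor}
(i) Under Assumptions~\ref{as:stable} and~\ref{as:noise}, if the total variation in time order is $\cB$, then Algorithm~\ref{alg:control} has $\cR\lesssim\sqrt T+T^{3/5}\cB^{2/5}$.

(ii) Every controller that uses no data from earlier episodes has $\cR\ge c_0K\min\{H,\psi(H,\cB_H)\}$ on some regular instance with budgets $\cB_H$ and $\cB_K=0$.
\end{corollary}

\begin{remark}
The four entries of $\Psi$ correspond to pooling data in both directions, within episodes only, across episodes only, and not learning. For unit budgets, $\Psi$ has order $\min\{T^{2/3},KH^{3/5},HK^{3/5}\}$, which equals $T^{2/3}$ whenever $K^{1/5}\le H\le K^5$. At $K=H$, a controller that resets in each episode, as Algorithms~1 and~2 of~\cite{han} do, has worst-case regret $\Omega(T^{4/5})$.
\end{remark}

\begin{remark}
Corollary~\ref{cor}(i) gives the rate of~\cite{luo} without a lower bound on the noise covariance. The two sets of assumptions are not nested: \cite{luo} allows Gaussian noise, and allows unstable systems when stabilizing controllers are supplied.
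\end{remark}

\section{Analysis}\label{sec:analysis}

\subsection{Analysis of the Audits}\label{sec:audits}

Fix a level $j$ and a rectangle $S\in\cD$. Write $p=p_j$, $a_S=\dev_{S\cap\Omega}(g)$ and $\eta=T^{-3}$, and note that $1/p\le2\sqrt T$. Let $L_S(\tau)$ be the sum of $(\hat g_t-g_t)^2$ over the cells of $S$ assigned to level $j$ up to time $\tau$. Let $L_S\le4T$ be its final value.

An alarm changes later assignments, so $L_S$ depends on the audit rate. To remove this dependence, we also consider the \emph{muted run}. It uses the same labels and random draws, but ignores the alarms of the single audit $(j,S)$.

\begin{lemma}\label{lem:conc}
Consider either run. With probability at least $1-\eta$, the following holds for all times $\tau$ and all $|c|\le1$. Let $I$ be the set of cells of $S$ sampled up to $\tau$ by the regression of level $j$, with $v=p$, or by the audit $(j,S)$ if it exists, with $v=v_{j,S}$. Then
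\[
\frac{2v}3\Big(L_S(\tau)-2\sum_{t\in S\cap\Omega}(g_t-c)^2\Big)-\Lambda\ \le\ D(I,c)\ \le\ \frac{4v}3L_S(\tau)+\Lambda .
\]
\end{lemma}

Call this the good event. Lemma~\ref{lem:reg} gives $D(I,c)\le\Lambda$ for the regression sample. Taking $c$ to be the mean of $g$ on $S\cap\Omega$, we get on the good event of either run
\begin{equation}\label{eq:base}
L_S\le2a_S+3\Lambda/p .
\end{equation}
This bound suffices for large rectangles. For small ones, we show that the probability of an alarm measures the error.

\begin{lemma}\label{lem:alarm}
Let $|S|\le2^j$, and let $\pi_S$ be the probability that the audit $(j,S)$ raises an alarm. In the true run,
\[
\E L_S\le2a_S+5\Lambda\pi_S/p+O(\Lambda),\qquad \pi_S\le4p\,\E L_S+3\eta .
\]
\end{lemma}

\begin{proof}
Write $v=v_{j,S}$, and let $L'$ be the final value of $L_S$ in the muted run. In that run the audit affects no assignment or forecast, so $L'$ is independent of $v$. The two runs agree through the first alarm of this audit. In the true run, that alarm closes a rectangle containing $S$, and $L_S$ stops growing. Hence $L_S\le L'$, with equality if there is no alarm. We use the good event of the muted run. We also use that $\PP(v\ge y)\le p/y$ for all $y>0$, with equality on $[p,1]$.

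Let $e=\min\{(L'-2a_S)_+,3\Lambda/p\}$. On the good event, $ve\ge5\Lambda$ forces an alarm, by the lower bound in Lemma~\ref{lem:conc}. If $e\ge5\Lambda$, then $5\Lambda/e\in[p,1]$. So in all cases $\PP(ve\ge5\Lambda\mid e)\ge pe/(5\Lambda)-p$, and
\[
\pi_S\ge\frac{p\,\E e}{5\Lambda}-p-\eta .
\]
By~\eqref{eq:base}, $\E L_S\le\E L'\le2a_S+\E e+4T\eta$. This proves the first claim.

Next let $f=\min\{L',1/(2p)\}$. On the good event, an alarm implies $vL'\ge vL_S\ge1$, by the upper bound in Lemma~\ref{lem:conc}. Therefore
\[
\pi_S\le\E\min\{1,pL'\}+\eta\le2p\,\E f+\eta .
\]
If the good event holds and $v\le2p$, then $L_S\ge f$ whether or not there is an alarm. The event $v\le2p$ is independent of $f$ and has probability at least $1/2$. Thus $\E L_S\ge\frac12\E f-\eta/(2p)$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:audit}]
Extend $\cP$ to $\bar\Omega$ by at most two rectangles, and cut every rectangle into at most $4d$ dyadic tiles. Let $\Sigma=\sum\sqrt{|S|}$ and $a=\sum a_S$, summed over the tiles. Cauchy--Schwarz and $\sqrt T\le\cC(g,\cP)$ give $\Sigma+a\lesssim\cC(g,\cP)$.

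The tiling arises by repeated halving~\cite{lagarias}. Indeed, a dyadic tile that crosses the vertical midline has full width, and one that crosses the horizontal midline has full height. Two such tiles intersect. So unless there is only one tile, some midline is not crossed, and we can recurse on the two halves.

\emph{Error.} Fix $j$, and call a tile small if $|S|\le2^j$. The union of the small tiles is a disjoint union of nodes of the halving tree of area exactly $2^j$. Let $n_j$ be their number. Each of these nodes is a union of tiles, so $n_j2^{j/2}\le\Sigma$. The first alarm of level $j$ inside a node closes that node. At most one of its tiles can therefore raise an alarm at level $j$, and
\[
\sum_{S\text{ small}}\pi_S\le n_j\le p_j\Sigma .
\]
Apply Lemma~\ref{lem:alarm} to the small tiles. Apply~\eqref{eq:base} to the others, for which $1/p_j\le\sqrt{|S|}$. The total error $L^{(j)}$ of level $j$ then satisfies
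\begin{equation}\label{eq:level}
\E L^{(j)}\le2a+O(\Lambda\Sigma).
\end{equation}

\emph{Requests.} Let $M_j$ be the number of alarms of level $j$. Summing the second claim of Lemma~\ref{lem:alarm} over its audits gives
\[
\E M_j\le4dp_j\,\E L^{(j)}+3\eta|\cD|.
\]
Say that a cell reaches level $j$ if it is not assigned to a higher one. The set of these cells is determined by the labels and the draws of higher levels, so it is independent of the draws of level $j$. Since $\E v_{j,S}=p_j(1+\ln(1/p_j))$, each such cell causes $\widetilde O(p_j)$ requests by level $j$ in expectation. Level $J$ therefore makes $\widetilde O(\sqrt T)$ requests. For $j\ge1$, at most $d2^jM_j$ cells reach level $j-1$. Its expected number of requests is thus
\[
\lesssim p_{j-1}2^j\,\E M_j\lesssim\E L^{(j)}+1,
\]
because $p_{j-1}2^jp_j=\sqrt2$. Summing this bound and~\eqref{eq:level} over the levels completes the proof.
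\end{proof}

\subsection{Analysis of Dynamic Regret}\label{sec:regret}

Let $e_t=\hat u_t-\cK_tx_t$. The first lemma below reduces control to forecasting. The second transfers a partition for $\Theta$ to the multi-step model.

\begin{lemma}\label{lem:control}
The matrices $W_t$ and $\cK_t$ are bounded by constants. Under Algorithm~\ref{alg:control}:
\begin{enumerate}
\item[(a)] $\|u_t\|\le\upsilon_u$ and $\|x_t\|\le\upsilon_x$ at all times;
\item[(b)] $\|e_t\|\lesssim\|\hat G_t-G_t\|_F+\|\hat f_t-F_tx_t\|+1/T$;
\item[(c)] the number of overflows is at most $\sum_t\|e_t\|^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:window}
For each partition $\cP$ there is a partition $\cP'$ with $\cC([F,G],\cP')\lesssim\cC(\Theta,\cP)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $\cP$, write $\cC=\cC(\Theta,\cP)$, and take $\cP'$ from Lemma~\ref{lem:window}. By Lemma~\ref{lem:control}(a), all features, targets and label means lie in the required ranges. Let $\mathcal H_t$ be the history after the forecasts and requests at $t$, but before $u_t$ is drawn.

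\emph{Input response.} Suppose a label is requested at $t$. The inputs in $U_t$ that lie within the episode are then fresh random signs. For two steps $s,s'$ of this window, $\E[w_su_{s'}^\top\mid\mathcal H_t]=0$. For $s\ge s'$ this is Assumption~\ref{as:noise}, and for $s<s'$ it holds because $u_{s'}$ is fresh. The columns of $G_t$ for inputs beyond the episode vanish. Hence~\eqref{eq:stack} gives
\[
\E[Y_tU_t^\top\mid\mathcal H_t]=G_t .
\]
Given the past of copy $(i,i')$, its label is therefore a sign with mean $g_t=(G_t)_{ii'}/\upsilon_x$. The law of a sign is determined by its mean, so the observations of the copy have exactly the law assumed in Proposition~\ref{prop:audit}. Summing over the $nm\ell^3$ copies,
\begin{equation}\label{eq:G}
\E\Big[\#\{\text{requests}\}+\sum_t\|\hat G_t-G_t\|_F^2\Big]\lesssim\cC .
\end{equation}

\emph{Free response.} Let $\mu_t=\E[Y_t-\hat G_tU_t\mid\mathcal H_t]$. By~\eqref{eq:stack},
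\[
\|\mu_t-F_tx_t\|\le\sqrt\ell\,\upsilon_u\|\hat G_t-G_t\|_F .
\]
Cut $\cP'$ into at most $4d|\cP'|\lesssim\cC$ dyadic rectangles. On each such $S$, apply Lemma~\ref{lem:reg} to every copy, with $\theta$ the corresponding row of $\upsilon_x\bar F_S/\upsilon_y$. These rows have norm at most $\kappa\upsilon_x/\upsilon_y\le1$. The forecasts and comparators are $\mathcal H_t$-measurable, so the conditional variances of the targets cancel in expectation. This gives
\[
\E\sum_{t\in S}\|\hat f_t-\mu_t\|^2\le\E\sum_{t\in S}\|\bar F_Sx_t-\mu_t\|^2+\widetilde O(1).
\]
Also $\sum_{t\in S}\|(\bar F_S-F_t)x_t\|^2\le\upsilon_x^2\dev_S(F)$. Summing over $S$ and using~\eqref{eq:G}, we obtain $\E\sum_t\|\hat f_t-F_tx_t\|^2\lesssim\cC$.

\emph{Conclusion.} Lemma~\ref{lem:control}(b) now gives $\E\sum_t\|e_t\|^2\lesssim\cC$. By~\eqref{eq:G} and Lemma~\ref{lem:control}(c), the expected number of probes is also $\lesssim\cC$. In~\eqref{eq:identity}, a probe contributes $O(\ell)$ and an unprobed cell contributes $O(\|e_t\|^2)$. Hence $\cR\lesssim\cC$.
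\end{proof}

\subsection{Analysis of the Minimax Rates}\label{sec:rates}

For $\varepsilon\in(0,1]$, let $N_H=\min\{H,1+\cB_H/\varepsilon\}$ and $N_K=\min\{K,1+\cB_K/\varepsilon\}$. The next lemma is a discrete, anisotropic form of the adaptive approximation of functions of bounded variation~\cite{cohen}.

\begin{lemma}\label{lem:approx}
Under Assumption~\ref{as:budget}, for each $\varepsilon\in(0,1]$ there is a partition with $|\cP|=O(N_HN_K\log T)$ and $\sum_{S\in\cP}\dev_S(\Theta)=O(T\varepsilon^2\log T)$.
\end{lemma}

For the lower bounds we follow~\cite{simchowitz} and perturb a system in a direction that its optimal feedback cannot detect. For $|\theta|\le1/4$, let
\begin{equation}\label{eq:family}
A(\theta)=\begin{bmatrix}0&0\\ \frac14+\frac\theta{10}&0\end{bmatrix},\qquad
B(\theta)=\begin{bmatrix}\frac12&0\\0&\frac12+\theta\end{bmatrix}.
\end{equation}
Let all coordinates of the noise and of the initial states be independent, with density $\varphi(w)=2\cos^2(\pi w)$ on $[-\frac12,\frac12]$. Every array of such matrices is a regular instance.

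\begin{lemma}\label{lem:assouad}
Fix a partition $\cP$ and amplitudes $\delta_S\in(0,1/4]$. On each $S$, use~\eqref{eq:family} with $\theta=\pm\delta_S$, where the signs are independent and uniform. Averaged over the signs, the regret of every controller is at least $c_1\sum_S\min\{\delta_S^2|S|,\delta_S^{-2}\}$, for an absolute constant $c_1>0$.
\end{lemma}

Taking $\delta_S=\frac14|S|^{-1/4}$ proves Theorem~\ref{thm:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:budgets}]
The product $N_HN_K$ is continuous and nonincreasing in $\varepsilon$, with values in $[1,T]$. So there is a unique $\varepsilon\in(0,1]$ with $T\varepsilon^4=N_HN_K$. This product is the minimum of
\[
1+\frac{\cB_H+\cB_K}\varepsilon+\frac{\cB_H\cB_K}{\varepsilon^2},\qquad
K\Big(1+\frac{\cB_H}\varepsilon\Big),\qquad H\Big(1+\frac{\cB_K}\varepsilon\Big),\qquad T.
\]
Hence $\varepsilon$ is the smallest of the four roots obtained by equating these expressions to $T\varepsilon^4$. Replacing a sum by its largest term changes its root by at most a constant factor. Solving term by term shows that $T\varepsilon^2$ is within absolute constant factors of $\Psi$.

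(i) Use the partition of Lemma~\ref{lem:approx} in Theorem~\ref{thm:oracle}. Since $\sum_S\sqrt{|S|}\le\sqrt{T|\cP|}$, we get $\cR\lesssim\sqrt{TN_HN_K}+T\varepsilon^2=2T\varepsilon^2$.

(ii) Cut the steps into $\lfloor N_H\rfloor$ nearly equal intervals, and the episodes into $\lfloor N_K\rfloor$. This gives at least $T\varepsilon^4/4$ rectangles, each of area at least $1/(4\varepsilon^4)$. Take $\delta_S=\varepsilon/4$. A change of sign moves $\Theta$ by at most $\varepsilon$. Each row therefore has variation at most $(N_H-1)\varepsilon\le\cB_H$, and likewise each column has variation at most $\cB_K$. By Lemma~\ref{lem:assouad}, some choice of signs gives regret at least $c_1T\varepsilon^2/256$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) If $\cB=0$, take $\cP=\{\Omega\}$. Otherwise cut time greedily into at most $1+\cB/\varepsilon$ intervals of internal variation at most $\varepsilon$. Each interval is a union of at most three rectangles. Theorem~\ref{thm:oracle} gives $\cR\lesssim\sqrt{T(1+\cB/\varepsilon)}+T\varepsilon^2$. Take $\varepsilon=(\cB/T)^{1/5}$.

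(ii) Draw the random instance of the preceding proof for a single episode, and repeat it in all episodes. The controller uses no earlier data, so Lemma~\ref{lem:assouad} applies to each episode separately. Sum over the episodes.
\end{proof}

\section{Conclusion and Future Work}

Variation within episodes and variation across episodes interact through the term $T^{2/3}(\cB_H\cB_K)^{1/3}$. One efficient controller attains the minimax rate for all budgets and for all rectangle partitions, without knowing either. Our bounds hold in expectation, and we have not optimized their dependence on the dimensions or on $\log T$. Two extensions remain open. One is to unstable systems with supplied stabilizing controllers. The other is to three or more time scales, where a dyadic tiling need not arise by repeated halving.

\appendix

\section{Proof of Lemmas~\ref{lem:reg} and~\ref{lem:conc}}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
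Over at most $T$ rounds with $\|\phi_t\|\le1$ and $|y_t|\le1$, the squared loss of the Vovk--Azoury--Warmuth forecaster exceeds that of $\theta$ by at most $\|\theta\|^2+\nu\ln(1+T/\nu)$ \cite[Theorem~11.8]{cbl}. Clipping does not increase the loss.

For $|y|\le1$, the function $s\mapsto e^{-(y-s)^2/8}$ is concave on $[-1,1]$. By Jensen's inequality, the update at $t$ does not increase $\sum_{S\ni t}\omega_S$. The other weights do not change, so $\omega_S\le|\cD|$ at all times. Take logarithms and add the two bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Condition on all audit rates, and fix $c$ and one of the two samples. The assignment of $t$ and the forecast $\hat g_t$ are determined by the past. For a cell of $S$ assigned to level $j$, let
\[
X_t=(z_t-\hat g_t)^2-(z_t-c)^2,\qquad\alpha_t=(\hat g_t-g_t)^2,\qquad\beta_t=(c-g_t)^2 .
\]
Given the past, $X_t$ has mean $\alpha_t-\beta_t$. Also $|X_t|\le4$ and $X_t^2\le16(\hat g_t-c)^2\le32(\alpha_t+\beta_t)$. The sampling indicator $\iota_t$ has mean $v$ and is independent of $z_t$ and the past. Since $e^x\le1+x+x^2$ for $|x|\le1$,
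\[
\E\big[e^{\pm\iota_tX_t/96}\mid\text{past}\big]\le\exp\Big(\frac v{96}\Big[\pm(\alpha_t-\beta_t)+\frac{\alpha_t+\beta_t}3\Big]\Big).
\]
By Ville's inequality, with probability at least $1-2\delta$, at all times
\[
\frac{2v}3\sum(\alpha_t-2\beta_t)-96\ln\frac1\delta\le D(I,c)\le\frac{4v}3\sum\alpha_t+96\ln\frac1\delta .
\]
Take a union bound over both samples and all $c\in T^{-1}\mathbb Z\cap[-1,1]$, with $\delta=\eta/(8T+4)$. Moving $c$ by at most $1/T$ changes $D(I,c)$ and $\sum\beta_t$ by at most $4$ each. Finally, $\sum\beta_t\le\sum_{t\in S\cap\Omega}(g_t-c)^2$. The claim follows for $C_1$ large enough.
\end{proof}

\section{Proof of Lemmas~\ref{lem:control} and~\ref{lem:window} in Section~\ref{sec:regret}}\label{app:control}

Let $q=\lambda_{\min}(Q)$, and define in order
\begin{gather*}
\upsilon_P=\frac{\|Q\|\kappa^2}{1-\rho^2},\qquad\gamma=\sqrt{1-q/\upsilon_P},\qquad
\upsilon_{\cK}=\frac{\kappa\upsilon_P}{\lambda_{\min}(R)},\qquad
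\upsilon_0=1+\frac{\kappa(\sqrt m+1)}{1-\rho},\\
\upsilon_1=\sqrt{\upsilon_P/q}\,\Big(\upsilon_0+\frac2{1-\gamma}\Big),\qquad
\upsilon_u=\sqrt m+\upsilon_{\cK}\upsilon_1,\qquad
\upsilon_x=\kappa+\frac{\kappa(\upsilon_u+1)}{1-\rho}.
\end{gather*}
Let $\ell$ be the least positive integer with $\gamma^{2(\ell-1)}\le1/T$ and $\kappa\rho^\ell\upsilon_x\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:control}]
Comparison with zero inputs gives $Q\preceq P_t\preceq\upsilon_PI$. Thus $\|W_t\|\le\|R\|+\upsilon_P$ and $\|\cK_t\|\le\upsilon_{\cK}$. By~\eqref{eq:ric},
\[
(A_t+B_t\cK_t)^\top P_{t+1}(A_t+B_t\cK_t)\preceq P_t-Q\preceq\gamma^2P_t .
\]
So a product $\Phi$ of $j$ consecutive optimal closed-loop matrices satisfies
\begin{equation}\label{eq:decay}
\|\Phi\|\le\sqrt{\upsilon_P/q}\;\gamma^j .
\end{equation}
The same bounds hold for any shorter horizon.

(a) The input bound holds by construction. The state bound then follows from Assumptions~\ref{as:stable} and~\ref{as:noise}.

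(b) We have $\Pi(G_t,F_tx)=\cK'_tx$, where $\cK'$ and $P'$ solve~\eqref{eq:ric} from $P'_{t+\ell}=Q$. If $h+\ell>H$, then $\cK'_t=\cK_t$. Otherwise, consider following $\cK'$ from $t+1$ until $t+\ell$, and $\cK$ afterwards. Let $\Phi'$ be the product of these first $\ell-1$ closed-loop matrices. Then
\[
0\preceq P_{t+1}-P'_{t+1}\preceq\Phi'^\top(P_{t+\ell}-Q)\Phi' .
\]
By~\eqref{eq:decay} the right side has norm $O(1/T)$. The gain is Lipschitz in $P_{t+1}$ on bounded sets of positive semidefinite matrices, so $\|\cK_t-\cK'_t\|=O(1/T)$.

The matrix inverted in~\eqref{eq:plan} is at least $\lambda_{\min}(R)I$ for every $G$. Moreover $G_t$, $\hat G_t$, $F_tx_t$ and $\hat f_t$ all have norm $\widetilde O(1)$. The identity $M^{-1}-N^{-1}=M^{-1}(N-M)N^{-1}$ shows that $\Pi$ is $\widetilde O(1)$-Lipschitz on such arguments. This proves (b).

(c) Let $t$ be an overflow. Let $s,\dots,t-1$ be the maximal run of unprobed cells just before it in its episode, with $s=t$ if there are none. Either $s$ starts the episode, or it follows $\ell$ probed cells. In both cases $\|x_s\|\le\upsilon_0$. On this run,
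\[
x_{r+1}=(A_r+B_r\cK_r)x_r+B_re_r+w_r .
\]
Suppose $\|e_r\|\le1$ for all $s\le r\le t$. Then~\eqref{eq:decay} gives $\|x_t\|\le\upsilon_1$, so $\|\hat u_t\|\le\upsilon_{\cK}\upsilon_1+1\le\upsilon_u$. This contradicts the overflow. Hence $\sum_{r=s}^t\|e_r\|^2>1$. Every overflow cell is probed, so these intervals are disjoint for distinct overflows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Treat the region $h>H$, where $\Theta=0$, as one extra rectangle. To a cell $t\in\Omega$ attach the list $(S_0,\dots,S_{\ell-1})$ of rectangles containing $t,\dots,t+\ell-1$. The cells with a given list form the rectangle $S'=\bigcap_j(S_j-j)$. Let $\cP'$ consist of these rectangles.

The first row of $S'$ is the first row of some $S_j$. We can take this $S_j$ in $\cP$, because the extra rectangle starts in row $1$. Charge $S'$ to $S_j$, and note that $|S'|\le|S_j|$. At most one rectangle with a constant list is charged to $S_j$. If the list is not constant, then $S'$ is one column wide, and its window meets the columns of $S_j$ without lying inside them. This leaves at most $2(\ell-1)$ choices of column, and the column and first row determine $S'$. Therefore
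\[
\sum_{S'\in\cP'}\sqrt{|S'|}\le2\ell\sum_{S\in\cP}\sqrt{|S|}.
\]

Telescope the products that define $F$ and $G$, and bound the partial products by Assumption~\ref{as:stable}. This gives
\[
\big\|[F_t,G_t]-[F_{t'},G_{t'}]\big\|_F^2\lesssim\sum_{j<\ell}\|\Theta_{t+j}-\Theta_{t'+j}\|_F^2 .
\]
Since $\dev_S(f)=\frac1{2|S|}\sum_{t,t'\in S}\|f_t-f_{t'}\|_F^2$, we get $\dev_{S'}([F,G])\lesssim\sum_{j<\ell}\dev_{S'+j}(\Theta)$. For fixed $j$, the sets $S'+j$ are disjoint, and each lies in one member of $\cP$ or in the extra rectangle. Their deviations thus sum to at most $\sum_{S\in\cP}\dev_S(\Theta)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:approx} in Section~\ref{sec:rates}}

Let $S$ have $r$ rows and $c$ columns. Let $V_H(S)$ and $V_K(S)$ be the sums of the norms of the increments of $\Theta$ inside $S$, along rows and along columns. We first show that
\begin{equation}\label{eq:poincare}
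\dev_S(\Theta)\le3\Big(\frac crV_H(S)^2+\frac rcV_K(S)^2\Big).
\end{equation}
Use the orthogonal decomposition $\Theta_{k,h}=\bar\Theta_S+\alpha_k+\beta_h+\chi_{k,h}$, where $\alpha$, $\beta$ and all rows and columns of $\chi$ have mean zero. Each term of a sequence with mean zero is bounded in norm by the total variation of the sequence. Hence $\|\beta_h\|_F\le V_H/r$ and $\|\alpha_k\|_F\le V_K/c$.

Let $s_k$ be the variation of row $k$ of $\chi$, and $s'_h$ that of column $h$. Then $\sum_ks_k\le2V_H$, $\sum_hs'_h\le2V_K$ and $\|\chi_{k,h}\|_F^2\le s_ks'_h$. Consequently
\[
\dev_S(\Theta)\le\frac crV_H^2+\frac rcV_K^2+4V_HV_K,
\]
which implies~\eqref{eq:poincare}.

Let $r_*$ and $c_*$ be the largest powers of two not exceeding $K/N_K$ and $H/N_H$. Cover $\Omega$ by a regular array of at most $9N_HN_K$ blocks of size $r_*\times c_*$. Shift the overhanging blocks back inside $\Omega$. Each cell then lies in at most four blocks. Whenever a block satisfies
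\[
V_H(S)>\varepsilon r_*\qquad\text{or}\qquad V_K(S)>\varepsilon c_*,
\]
halve each of its sides that is longer than one, and recurse. The depth is at most $\log_2T$.

If $c_*=1$, the first condition never holds. Otherwise $N_H<H$, so $\cB_H/\varepsilon\le N_H$. At each depth, the number of blocks satisfying the first condition is then at most $4K\cB_H/(\varepsilon r_*)\le8N_HN_K$. The second condition is symmetric. So there are $O(N_HN_K\log T)$ final blocks.

If a final block has $V_H>0$, then its width was halved at every split, so $c/r\le c_*/r_*$. Likewise, $V_K>0$ implies $r/c\le r_*/c_*$. By~\eqref{eq:poincare}, every final block has
\[
\dev_S(\Theta)\le6\varepsilon^2r_*c_*\le\frac{6T\varepsilon^2}{N_HN_K}.
\]
Finally, intersect each final block with the unshifted position of its initial block. This yields a partition of $\Omega$, and it increases neither the number of blocks nor their deviations. \qed

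\section{Proof of Lemma~\ref{lem:assouad} in Section~\ref{sec:rates}}

We may assume that the expected cost is finite for every choice of signs. Write $a=\frac14+\frac\theta{10}$ and $b=\frac12+\theta$. By backward induction, $P_t$ is diagonal with second entry $1$. The optimal input is therefore $(0,-\lambda(\theta_t)x_t^{(1)})$, where $\lambda(\theta)=ab/(1+b^2)$. We have $\lambda(0)=1/10$ and
\[
\lambda'(\theta)=\frac b{10(1+b^2)}+\frac{a(1-b^2)}{(1+b^2)^2}\ge\frac1{50}\qquad(|\theta|\le1/4).
\]
Put $y_t=u_t^{(2)}+x_t^{(1)}/10$. The parameter $\theta_t$ enters the transition only by adding $\theta_ty_t$ to $x^{(2)}_{t+1}$.

Fix $S$ and the signs of all other rectangles, and write $\delta=\delta_S$. Let $\E_\pm$ refer to the two remaining instances. By~\eqref{eq:identity}, a cell $t\in S$ contributes at least $\E_\pm r_t^\pm$ to the regret, where
\[
r_t^\pm=\big(y_t+(\lambda(\pm\delta)-\lambda(0))\,x_t^{(1)}\big)^2 .
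\]
The two coefficients of $x^{(1)}_t$ have opposite signs and differ by at least $\delta/25$. Hence
\begin{equation}\label{eq:twopoint}
r_t^++r_t^-\ge\max\big\{y_t^2,\ \delta^2(x_t^{(1)})^2/1250\big\}.
\end{equation}

Stop the experiment as soon as the running sum of $y_t^2$ over $S$ exceeds $1/(640\delta^2)$. We stop after the input is chosen and before the next state is seen. Let $\PP_\pm$ be the laws of the stopped record, including the controller's random seed.

The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2$. Therefore
\[
\int\sqrt{\varphi(w)\varphi(w-\mu)}\,dw\ge1-\pi^2\mu^2/2 .
\]
An observed transition in $S$ thus has Hellinger affinity $\varrho_t\ge1-20\delta^2y_t^2>0$ between the two instances. All other transitions have the same kernel in both.

The affinity of $\PP_+$ and $\PP_-$ equals the mean of $\prod_t\varrho_t$ under the law whose transition densities are the normalized geometric means of the two kernels. By the stopping rule, $\prod_t\varrho_t\ge1-20/640=31/32$ on every record. The total variation distance between $\PP_+$ and $\PP_-$ is hence at most $\sqrt{1-(31/32)^2}<1/4$.

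In the unstopped experiment, each $x_t^{(1)}$ has a density bounded by $2$, so $|x_t^{(1)}|<1/32$ has probability at most $1/8$. By Markov's inequality, $\sum_{t\in S}(x_t^{(1)})^2\ge|S|/2048$ with probability at least $3/4$. Let $\mathcal G$ be the event that the experiment is stopped or that this inequality holds. It is determined by the stopped record, and $(\PP_+\wedge\PP_-)(\mathcal G)\ge3/4-1/4=1/2$. Integrating~\eqref{eq:twopoint} over $\mathcal G$ against $\PP_+\wedge\PP_-$ gives
\[
\E_+\sum_{t\in S}r_t^++\E_-\sum_{t\in S}r_t^-\ \ge\ \frac12\min\Big\{\frac1{640\,\delta^2},\ \frac{\delta^2|S|}{1250\cdot2048}\Big\}.
\]
Averaging over the other signs and summing over $S$ proves the lemma. \qed

\end{document}
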